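# TRACTABILITY BOUNDARIES FOR CAPACITATED STRUCTURED PARTITIONING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Objects with one numerical attribute are to be divided into groups with individual cardinality bounds. The cost of a group is a fixed smooth function of its size $s$ and of the mean or the maximum $\theta$ of its attributes. The common size of the objects is part of the data. For mean-based costs $w(s)\phi(\theta)+v(s)$, with $w>0$ and $\phi$ not affine, we determine under the Exponential Time Hypothesis (ETH) exactly when the problem is polynomial: $\phi$ must be concave, and an index $\kappa$, defined by two inequalities in the first derivatives, must be finite. Some optimal partition then consists of at most $4\kappa+3$ monotone runs, and the best exponent of the running time grows linearly with $\kappa$. For maximum-based costs that are nondecreasing in $\theta$, the problem is strongly NP-hard whenever the antitone differences condition of Anily and Federgruen fails. For unit objects and mean-based power costs we find three classes: polynomial, strongly NP-hard, and an intermediate class. Under ETH, the last has complexity $Z^{\Theta(\log Z)}$, where $Z$ bounds the number of objects, the integers in the data and the inverse accuracy.

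---

Grouping problems in inventory planning, routing and clustering often take the following form. There are $N$ objects with attributes $r_1\le\dots\le r_N$. They must be divided into $L$ groups, each with its own bound (*capacity*) on the number of its members. A group of $m$ objects costs $f(\theta,m)$, where $\theta$ is its mean attribute (problem $\mathbf P^1$) or its largest attribute (problem $\mathbf P^2$).

Anily and Federgruen (1991), henceforth AF, give conditions under which some optimal partition is *consecutive*, that is, consists of intervals of objects. With identical capacities, this reduces the problem to a shortest path computation. With nonidentical capacities one must also decide in which order to use them. AF obtain an efficient algorithm when a further condition makes the partition *monotone*, so that the cardinalities are nondecreasing from left to right. Their Table I leaves the remaining case without an efficient method. That case turns out to contain several quite different kinds of problems.

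**Example 1.** Consider $\mathbf P^1$ with $f(\theta,m)=m^\alpha\sqrt\theta$ and $\alpha$ rational. The conditions of AF hold for $\alpha\le 1/2$, and $\alpha=3/4$ is their example of a cost without monotone optima. We show that the problem is strongly NP-hard for $\alpha=1$. For every other $\alpha>1/2$ it can be solved in time quasi-polynomial in the unary size of the data, and under ETH no faster. If $\alpha=3/4$ and the attributes lie in a fixed interval $[1,R]$, the problem is polynomial, but under ETH the degree must grow like $\log R$.

Our aim is to find conditions on $f$ that are necessary as well as sufficient for tractability. Call a consecutive partition *$K$-monotone* if its sequence of cardinalities can be cut into at most $K$ runs, each nondecreasing or nonincreasing. Next, take two groups of equal size, one with all attributes equal to $x$ and one with all attributes equal to $y>x$. The pair $(x,y)$ is a *lock* if a marginal transfer in either direction raises the cost. Let $\kappa$ be the greatest length of a chain of successive locks at a common size.

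We prove the following for twice continuously differentiable costs. In i–iii the size $\mu$ of an object is part of the instance, as it is in the inventory-routing model of AF, so that a group costs $f(\theta,\mu m)$.

i. Let $f=w(s)\phi(\theta)+v(s)$, with $w>0$ and $\phi$ not affine. Under ETH, $\mathbf P^1$ is polynomial if and only if $\phi$ is concave and $\kappa<\infty$. This is also equivalent to the existence of optimal $K$-monotone partitions for a fixed $K$ (Theorem 6).

ii. For costs of any form, concavity in $\theta$ and finiteness of $\kappa$ remain necessary under ETH (Theorems 2 and 5).

iii. For $f$ nondecreasing in $\theta$, $\mathbf P^2$ is polynomial if $f$ has antitone differences and strongly NP-hard otherwise (Theorem 9).

iv. For $\mu=1$, we classify $\mathbf P^1$ for all costs $\pm m^\alpha\theta^\beta$ with rational exponents (Theorem 8). We also treat concave costs that behave asymptotically like $m^\alpha\phi(\theta)$ on a compact attribute range. Under nondegeneracy assumptions these are polynomial for $\alpha\neq1$ and strongly NP-hard for $\alpha=1$ (Theorem 7).

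Consecutive optima for concave costs go back to Chakravarty, Orlin and Rothblum (1982). Hwang and Rothblum (2012) present the later structural theory; see also Chang et al. (2006) on Schur convex objectives with cardinality bounds. Hwang, Onn and Rothblum (1999) give polynomial algorithms for concave costs when the numbers of groups and attributes are fixed, and Onn (2021) studies the complexity of vector partitioning in terms of such parameters. Here the cost function is fixed and the number of groups is unbounded. The closest hardness result that we know is that of Bertoni et al. (2012), who show that clustering on the line with prescribed cluster sizes is NP-hard. Its Euclidean case is the single function $f=-m\theta^2$.

Our quantitative lower bounds pass through bin packing with few bins. Jansen et al. (2013) proved that problem hard for unary data, and Bringmann, Dürr and Węgrzycki (2026) obtained the tight bound under ETH. Lemma 2 is a version of the latter result and is not claimed as new.

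Section 1 fixes the notation. Section 2 gives the algorithm for $K$-monotone partitions, and Section 3 shows how chains of locks make a problem hard. Section 4 bounds the number of runs in an optimal partition. Sections 5 and 6 contain the classifications for $\mathbf P^1$ and $\mathbf P^2$. Section 7 gives applications, and Section 8 describes the cases left open.

## 1. NOTATION

Fix a nondegenerate interval $I\subseteq\mathbb R$ and a function $f(\theta,s)$ of class $C^2$ on $I\times(0,\infty)$. Subscripts denote partial derivatives. We assume that $f$ can be evaluated at a rational point to $p$ binary places in time polynomial in $p$ and the encoding length of the point.

An instance consists of rational attributes $r_1\le\dots\le r_N$ in $I$, integer capacities $1\le M_1^*\le\dots\le M_L^*\le N$ with $L\le N\le\sum_l M_l^*$, and a rational $\mu>0$. A partition $\chi=\{X_1,\dots,X_L\}$ of $\{1,\dots,N\}$ into nonempty groups is *feasible* if its groups can be numbered so that $m_l=|X_l|\le M_l^*$. Problems $\mathbf P^1$ and $\mathbf P^2$ ask for a feasible partition minimizing, respectively,

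$$U^1(\chi)=\sum_{l=1}^L f\Big(\sum_{i\in X_l}r_i/m_l,\ \mu m_l\Big),\qquad U^2(\chi)=\sum_{l=1}^L f\Big(\max_{i\in X_l}r_i,\ \mu m_l\Big).$$

A variable number of groups is handled by solving the problem for each $L$.

A problem is *polynomial* if an optimal partition can be found with $N^{O(1)}$ elementary operations, an evaluation of $f$ counting as one. Since $f$ may take irrational values, our lower bounds refer to an easier task. Let $Z$ be an integer, supplied with the instance, that bounds $N$ and the absolute values of all numerators and denominators in the data. To *solve the problem in time $T(Z)$* is to compute, in that many bit operations, a feasible partition whose cost is within $1/Z$ of the optimum. The problem is *strongly NP-hard* if this task is NP-hard with $Z$ written in unary.

Each algorithm below minimizes a sum of at most $N$ values of $f$ over a prescribed family of feasible partitions. It may therefore be run on values rounded to $O(\log Z)$ places. In particular, the problems that we show to be polynomial can be solved in time $Z^{O(1)}$.

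We use the following results of AF (their Lemma 1 and Theorems 7 and 8).

**Lemma 1.** *a. If $f$ is concave in $\theta$, then $\mathbf P^1$ has an optimal consecutive partition.*

*b. If $f$ is nondecreasing in $\theta$, then $\mathbf P^2$ has an optimal consecutive partition. If, in addition, $f$ has antitone differences, i.e., $f_{\theta s}\le0$, it has an optimal monotone partition.*

Part a needs no sign or monotonicity assumption. If two groups interleave, their joint cost is a concave function of the attribute sum of one of them. Giving that group either the lowest or the highest objects of their union, with the cardinalities unchanged, therefore does not raise the cost. It also lowers the total index span of the groups, so the process terminates.

For $x<y$ in $I$ and $s>0$, let

$$\begin{aligned}A(x,y;s)&=f_s(y,s)-f_s(x,s)-(y-x)f_\theta(y,s)/s,\\ B(x,y;s)&=f_s(x,s)-f_s(y,s)+(y-x)f_\theta(x,s)/s.\end{aligned}\tag{1}$$

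For two groups of size $s$ with constant attributes $x$ and $y$, $A$ is the marginal cost of a transfer from the first to the second, and $B$ is that of the reverse transfer. If $f$ is concave in $\theta$, then $A+B\ge0$.

**Definition 1.** The pair $(x,y)$ is a *lock at size $s$* if $A(x,y;s)>0$ and $B(x,y;s)>0$. A *chain of length $k$* is a sequence $z_0<\dots<z_k$ in $I$ such that all pairs $(z_{j-1},z_j)$ are locks at one and the same size. The *lock index* $\kappa\in\{0,1,\dots,\infty\}$ is the supremum of the lengths of chains.

A *product cost* is a function $f=w(s)\phi(\theta)+v(s)$ with $w>0$ and $w,\phi,v$ of class $C^2$. For such a cost put

$$e(s)=\frac{sw'(s)}{w(s)},\qquad \Delta(x,y)=\frac{\phi(y)-\phi(x)}{y-x}.$$

By (1), the conditions $A>0$ and $B>0$ are, respectively, the left and the right inequality in

$$\phi'(y)<e(s)\,\Delta(x,y)<\phi'(x).\tag{2}$$

## 2. WHEN AN OPTIMAL $K$-MONOTONE PARTITION EXISTS

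A recursion that moves from left to right has to remember which capacities it has used. We instead take the capacities in order and remember which objects have been used. This extends the familiar way of building a V-shaped schedule from its two ends.

**Theorem 1.** *If an instance of $\mathbf P^1$ or $\mathbf P^2$ has an optimal $K$-monotone partition, then an optimal partition can be found in $O(KN^{2K+3})$ operations.*

**Proof.** Let $\mathcal Y$ be the family of unions of at most $K$ intervals of $\{1,\dots,N\}$. For $N\ge2$ there are at most $N^2$ intervals, including the empty one, so $|\mathcal Y|\le N^{2K}$.

Form a network with nodes $(l,Y)$, where $0\le l\le L$ and $Y\in\mathcal Y$. Join $(l-1,Y)$ to $(l,Y\cup X)$ whenever $X$ is a nonempty interval disjoint from $Y$, $|X|\le M_l^*$, and $Y\cup X\in\mathcal Y$. The length of this arc is the cost of the group $X$. There are at most $N^{2K+3}$ arcs, each generated in $O(K)$ operations. Every path from $(0,\emptyset)$ to $(L,\{1,\dots,N\})$ describes a feasible partition whose cost is the length of the path.

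Now take an optimal $K$-monotone partition. Read each run from the end at which its cardinalities are smallest, and merge the runs into one list $X_1,\dots,X_L$ of nondecreasing cardinality. By feasibility, at least $l$ groups have at most $M_l^*$ members, so $|X_l|\le M_l^*$. The set $X_1\cup\dots\cup X_l$ meets each run in an interval and hence belongs to $\mathcal Y$. The partition thus corresponds to a path, and a shortest path is optimal. ∎

## 3. WHEN THE COST FUNCTION HAS A CHAIN OF LOCKS

The lower bounds of this section start from the following problem.

**Exact Packing.** Given nonnegative integer items $a_1,\dots,a_q$ and targets $T_0,\dots,T_k$, both with sum $S\ge1$, decide whether the items can be distributed over bins $0,\dots,k$ so that bin $j$ receives total $T_j$.

Exact Packing contains 3-Partition, so it is strongly NP-complete (Garey and Johnson 1979).

Call a formula in conjunctive normal form *$\nu$-sparse* if it has at most $\nu$ variables and $\nu$ clauses, each clause has one to three literals, and each variable occurs at most three times. ETH asserts that 3-SAT has no subexponential algorithm. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the usual splitting of variables, ETH implies:

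$$\text{for some }\delta>0,\text{ satisfiability of }\nu\text{-sparse formulas cannot be decided in time }O(2^{\delta\nu}).\tag{3}$$

For a fixed number of bins the next lemma is due to Bringmann, Dürr and Węgrzycki (2026). Their reduction also uses a bin for discarded items and reuses digits by means of a greedy coloring. We give a short proof because we need the number of bins to grow with $\nu$.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. For $\nu\ge2$ and $1\le t\le\nu$, a $\nu$-sparse formula can be transformed into an equivalent instance of Exact Packing with $k=2t$. Both $q+S$ and the time required are at most $(\nu2^{\nu/t})^{c_1}$.*

**Proof.** Split the variables into bundles $1,\dots,t$ and the clauses into bundles $t+1,\dots,2t$, each with at most $\lceil\nu/t\rceil$ members. Every occurrence $o$ of a literal belongs to one variable bundle $i(o)$ and one clause bundle $i'(o)$. The set $E_j$ of occurrences belonging to bundle $j$ has at most $p=3\lceil\nu/t\rceil$ elements. Greedily assign colors $c(o)\in\{0,\dots,2p-1\}$ that are distinct within each $E_j$.

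For a variable bundle, call $G\subseteq E_j$ *admissible* if it is the set of false occurrences under some assignment to the variables of the bundle. For a clause bundle, call $G\subseteq E_j$ admissible if it contains exactly one occurrence from each clause of the bundle. The formula is satisfiable if and only if there are pairwise disjoint admissible sets $G_1,\dots,G_{2t}$.

We first use vectors in place of integers. Put

$$u(o)=\big(0,\,0,\,1,\,i(o),\,i(o)^2,\,i'(o),\,i'(o)^2,\,2^{c(o)}\big),\qquad u(G)=\sum_{o\in G}u(o).$$

For $1\le j\le 2t$, the target of bin $j$ is $T_j=(1,j,0,\dots,0)+u(E_j)$. There is an item $u(o)$ for every occurrence $o$. There is also a *selector* item $T_j-u(G)\ge0$ for every $j$ and every admissible $G\subseteq E_j$.

Given disjoint admissible sets, we fill bin $j$ with the selector of $G_j$ and the occurrences in $G_j$.

Conversely, suppose that bins $1,\dots,2t$ are filled exactly. By the first two coordinates, bin $j$ holds exactly one selector, and it has the form $T_j-u(G)$. The set $G'$ of occurrences in that bin then satisfies $u(G')=u(G)$. If $j\le t$, coordinates 3, 4 and 5 give

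$$\sum_{o\in G'}(i(o)-j)^2=\sum_{o\in G}(i(o)-j)^2=0,$$

so $G'\subseteq E_j$. If $j>t$, coordinates 3, 6 and 7 give the same conclusion. Since the colors in $E_j$ are distinct, the last coordinate yields $G'=G$. No item lies in two bins, so the selected admissible sets are disjoint.

Finally, read the vectors as eight-digit integers in a base that exceeds every coordinate of the targets and of the sum of all items. No carries occur. Bin 0 takes the unused items and has target $T_0=S-\sum_{j\ge1}T_j$. If this number is negative, the formula is unsatisfiable, and we output the single item 2 with targets $1,1,0,\dots,0$. There are at most $3\nu+2t2^p$ items, with coordinates at most $\nu^{O(1)}4^p$. The stated bounds follow. ∎

We now embed Exact Packing in the partitioning problem. Add $kq$ items of size zero, so that there are $L=(k+1)q$ items. If a packing exists, there is then one with exactly $q$ items in each bin. Given rationals $z_0<\dots<z_k$ and an integer $M$, form the instance with

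$$\text{capacities }M+a_i\ \ (1\le i\le L),\qquad qM+T_j\text{ objects of attribute }z_j\ \ (0\le j\le k).\tag{4}$$

The capacities add up to $N=LM+S$, so every group must be full.

**Lemma 3.** *In instance (4), let a group of $m$ objects cost $F(\theta,m/M)$, where $F$ is of class $C^2$ on $[z_0,z_k]\times[1,2]$. Let $H$ bound the absolute values of its first and second partial derivatives, let $W=z_k-z_0$, and suppose that*

$$\Gamma\ge2H(1+W)^2,\qquad 0<\gamma\le\Gamma,\qquad M\ge 8L\Gamma S^2/\gamma .$$

*Assume one of the following.*

*a. The problem is $\mathbf P^1$, $F$ is concave in $\theta$, and the numbers $A_j=A(z_{j-1},z_j;1)$ and $B_j=B(z_{j-1},z_j;1)$, computed for $F$, are all at least $\gamma$.*

*b. The problem is $\mathbf P^2$, $F$ is nondecreasing in $\theta$, and the numbers $F(z_j,1)-F(z_{j-1},1)$ and $P_j=F_s(z_j,1)-F_s(z_{j-1},1)$ are all at least $\gamma$.*

*Put $U_0=\sum_{j=0}^k[F(z_j,1+T_j/M)+(q-1)F(z_j,1)]$. The optimal cost is at most $U_0+\gamma/(4M)$ if a packing exists, and at least $U_0+3\gamma/(4M)$ otherwise.*

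**Proof.** By Lemma 1 it suffices to consider consecutive partitions. These correspond to orderings of the items. Cut an ordering into blocks $0,\dots,k$ of $q$ groups each. Let $d_j$ be the sum of the items in blocks $0,\dots,j-1$, minus $T_0+\dots+T_{j-1}$. Then $d_0=d_{k+1}=0$ and $|d_j|\le S<M$, and the items of block $j$ add up to $T_j+d_{j+1}-d_j$. A packing exists if and only if some ordering has all $d_j=0$.

Write $d^\pm=\max\{\pm d,0\}$. Block $j$ contains $d_j^-$ objects of attribute $z_{j-1}$, all in its first group, and $d_{j+1}^+$ objects of attribute $z_{j+1}$, all in its last group. Its other objects have attribute $z_j$. Let

$$\Lambda=\sum_{j=0}^k\big[qF(z_j,1)+T_jF_s(z_j,1)/M\big],\qquad \varepsilon=\frac{\gamma}{8M}\ge \frac{L\Gamma S^2}{M^2}.$$

Taylor's theorem gives $|U_0-\Lambda|\le\varepsilon$.

*Case a.* Consider a group of block $j$ with $M+a$ members, and let $\xi$ be the sum of $r_i-z_j$ over them. Then $|\xi|\le SW$, and the mean of the group is $z_j+\xi/(M+a)$. Its cost differs from

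$$F(z_j,1)+\big[aF_s(z_j,1)+\xi F_\theta(z_j,1)\big]/M$$

by at most $\frac12H(1+W)^2S^2/M^2+HWS^2/M^2\le\Gamma S^2/M^2$. The first term is the Taylor remainder, and the second comes from replacing $\xi/(M+a)$ by $\xi/M$.

Over block $j$, the numbers $\xi$ add up to $d_{j+1}^+(z_{j+1}-z_j)-d_j^-(z_j-z_{j-1})$. Summing over all groups and collecting the terms in $d_j$, we obtain from (1)

$$\Big|U^1(\chi)-\Lambda-\frac1M\sum_{j=1}^k\big(A_jd_j^-+B_jd_j^+\big)\Big|\le\varepsilon .$$

*Case b.* Every group of block $j-1$ has maximum $z_{j-1}$, except that its last group has maximum $z_j$ when $d_j>0$. Expanding in the second argument alone, we obtain

$$\Big|U^2(\chi)-\Lambda-\sum_{j=1}^k\big(J_j-P_jd_j/M\big)\Big|\le\varepsilon .$$

Here $J_j=0$ if $d_j\le0$, and otherwise $J_j=F(z_j,\tau)-F(z_{j-1},\tau)$ for some $\tau\in[1,1+S/M]$. If $d_j<0$, the $j$th term is at least $\gamma/M$. If $d_j>0$, it is at least $\gamma-4HS/M\ge3\gamma/4\ge\gamma/M$.

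In both cases, the cost is at most $\Lambda+\varepsilon$ when all $d_j$ vanish and at least $\Lambda+\gamma/M-\varepsilon$ otherwise. The lemma follows. ∎

Thus a partition within $\gamma/(8M)$ of the optimum decides the packing instance.

**Theorem 2.** *Assume ETH. There are constants $c>0$ and $k_0$, independent of $f$, with the following property. If $f$ is concave in $\theta$ and has a chain of length $k\ge k_0$, then $\mathbf P^1$ cannot be solved in time $O(Z^{ck})$. In particular, if $\kappa=\infty$, it cannot be solved in time $Z^{O(1)}$.*

**Proof.** Locks are defined by strict inequalities, so we may take the chain and its size $s$ to be rational. Let $t=\lfloor k/2\rfloor$ and keep the first $2t$ locks. Apply Lemma 2 to a $\nu$-sparse formula with $\nu\ge t$, and form instance (4) with $\mu=s/M$.

Lemma 3a applies to $F(\theta,\tau)=f(\theta,s\tau)$, because this substitution multiplies $A$ and $B$ by $s$. The numbers $\gamma$ and $\Gamma$ do not depend on the formula. Hence we may take $M=O(qS^2)$ and $Z=O(q^2S^2)$, with $1/Z\le\gamma/(8M)$.

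Put $Q=\nu2^{\nu/t}$. An evaluation of $f$ costs only a power of $\log Z$. There is therefore an absolute constant $c_2$ such that $Z$, and the time needed to build the instance and compare the resulting cost with $U_0$, are $O(Q^{c_2})$. An $O(Z^{ck})$ algorithm would decide the formula in time $O(Q^{c_2}+Q^{c_2ck})$.

Take $c=\delta/(6c_2)$, and take $k_0\ge2$ so large that $t\ge2c_2/\delta$. Since $k\le3t$, this time is at most $\nu^{O(1)}2^{\delta\nu/2}$, contradicting (3). ∎

**Remark 1.** In every hard instance of this paper the capacities add up to $N$. The lower bounds therefore persist if $L$ is only an upper bound on the number of groups. Moreover, if $f=s^\alpha\phi(\theta)+v(s)$, replacing $\mu$ by 1 in such an instance multiplies the objective by $\mu^{-\alpha}$ and adds a constant. For these costs the lower bounds hold with $\mu=1$, after $Z$ is replaced by a power of $Z$ that depends only on $\alpha$.

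## 4. SUFFICIENT CONDITIONS FOR $\mathbf P^1$

In this section $f$ is concave in $\theta$. We show that the functions $A$ and $B$ also control the order of groups whose cardinalities are far apart.

Two adjacent groups of a consecutive partition form a *descent* if the left one has more members, and an *ascent* if it has fewer. Their *range* is the interval spanned by their attributes. To *reverse* the pair is to split its objects consecutively with the two cardinalities interchanged. This preserves feasibility. The pair is *strict* if reversing it raises the cost.

**Lemma 4.** *Let two adjacent groups have cardinalities $a<b$, in either order. If they form a strict descent, then $A(x,y;s)>0$ for some $x<y$ in their range and some $s\in[\mu a,\mu b]$. If they form a strict ascent, the same holds with $B$ in place of $A$.*

**Proof.** Let $x_0\le z\le y_0$ be the means of the first $a$, the middle $b-a$ and the last $a$ of the $a+b$ objects. Strictness implies $x_0<y_0$. For real $m\in[a,b]$ put

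$$x(m)=z-\frac{a(z-x_0)}m,\qquad y(m)=z+\frac{a(y_0-z)}m,$$

$$\Phi(m)=f(y(m),\mu m)-f(x(m),\mu m).$$

Then $x_0\le x(m)\le z\le y(m)\le y_0$ and $x(m)<y(m)$. For $m=a$ and $m=b$, the numbers $x(m)$ and $y(m)$ are the means of the first $m$ and of the last $m$ objects. Hence the cost with the smaller group on the left, minus the cost with the larger group on the left, equals $\Phi(b)-\Phi(a)$.

Since $x'=(z-x)/m$ and $y'=-(y-z)/m$, differentiation gives

$$\Phi'(m)=\mu\,\frac{(y-z)\,A(x,y;\mu m)-(z-x)\,B(x,y;\mu m)}{y-x}.$$

For a strict descent, $\Phi'(m)>0$ at some $m$, so that $A>0$ or $B<0$ there. As $A+B\ge0$, we have $A>0$ in either case. For a strict ascent, $\Phi'(m)<0$ at some $m$, and $B>0$ follows in the same way. ∎

We use the lemma through two observations. An *inversion* is any pair of groups of which the left one has more members.

**O1.** Take a stretch of adjacent groups in an optimal consecutive partition, and consider all optimal reorderings of its cardinalities. In one with the fewest inversions, every descent is strict. In one with the most inversions, every ascent is strict.

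**O2.** Among any $d$ pairs of adjacent groups, at least $d/2$ have ranges with disjoint interiors. Indeed, pairs whose left groups occupy positions of the same parity share no group.

**Theorem 3.** *Let $f$ be a product cost with $\phi$ concave and not affine, and let $\kappa<\infty$. Then every instance of $\mathbf P^1$ has an optimal $(4\kappa+3)$-monotone partition.*

**Proof.** There is an interval on which $\phi''<0$. If $e(s)=1$ for some $s$, then by (2) every pair in that interval is a lock at size $s$, and $\kappa=\infty$. Hence either $e<1$ everywhere or $e>1$ everywhere.

The interval $I^+=\{\phi'\ge0\}$ lies to the left of $I^-=\{\phi'<0\}$. An optimal consecutive partition thus consists of a stretch of groups with attributes in $I^+$, at most one mixed group, and a stretch with attributes in $I^-$. It suffices to reorder each stretch optimally into at most $2\kappa+1$ runs. The substitution $\theta\to-\theta$ interchanges $A$ and $B$, preserves $\kappa$, and reverses the sign of $\phi'$. We therefore need only treat the stretch in $I^+$, where $\Delta\ge0$.

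*Case 1: $e<1$.* Choose an order in which all descents are strict, and suppose there are $d\ge1$ of them. Let $k=\lceil d/2\rceil$. By O2 and Lemma 4, there are points $x_1<y_1\le x_2<\dots\le x_k<y_k$ in $I^+$ and sizes $s_j$ with

$$e(s_j)\,\Delta(x_j,y_j)>\phi'(y_j)\ge0 .$$

In particular, $e(s_j)>0$ and $\Delta(x_j,y_j)>0$. Let $s$ be the size $s_j$ with the largest value of $e$, and put $z_0=x_1$ and $z_j=y_j$. Since $z_{j-1}\le x_j$, concavity gives $\Delta(z_{j-1},z_j)\ge\Delta(x_j,y_j)$. Consequently

$$\phi'(z_j)<e(s)\,\Delta(z_{j-1},z_j)<\Delta(z_{j-1},z_j)\le\phi'(z_{j-1}).$$

So $z_0,\dots,z_k$ is a chain, and $d\le2\kappa$. The stretch consists of at most $2\kappa+1$ nondecreasing runs.

*Case 2: $e>1$.* Choose an order in which all ascents are strict, and suppose there are $d\ge1$ of them. With $k=\lceil d/2\rceil$ we obtain points as above, now satisfying

$$\phi'(x_j)>e(s_j)\,\Delta(x_j,y_j)\ge0 .$$

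Let $s$ be the size $s_j$ with the smallest value of $e$, and put $z_{j-1}=x_j$ and $z_k=y_k$. Since $z_j\ge y_j$, we have $\Delta(z_{j-1},z_j)\le\Delta(x_j,y_j)$. Also $\Delta(z_{j-1},z_j)>0$, because $\phi'(z_{j-1})>0$ and $\phi'\ge0$ on $I^+$. Consequently

$$\phi'(z_j)\le\Delta(z_{j-1},z_j)<e(s)\,\Delta(z_{j-1},z_j)<\phi'(z_{j-1}).$$

Again $d\le2\kappa$, and the stretch consists of at most $2\kappa+1$ nonincreasing runs. ∎

For costs that need not have product form, the number of runs can be bounded in terms of

$$D(\theta,s)=sf_{\theta s}(\theta,s)-f_\theta(\theta,s).$$

Note that $D/s^2$ is the mixed derivative of the cost per unit of size, $f/s$.

**Theorem 4.** *Let $f$ be concave in $\theta$, let $D\le0$ everywhere or $D\ge0$ everywhere, and let $C>0$. Every instance of $\mathbf P^1$ has an optimal $K$-monotone partition, where*

*a. $K\le1+2C(r_N-r_1)$, if $|f_{\theta\theta}|\le C|D|$;*

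*b. $K\le1+2(C+1)\ln(r_N/r_1)$, if $I\subseteq(0,\infty)$ and $\theta|f_{\theta\theta}|\le C|D|$.*

**Proof.** From (1) and $f_{\theta\theta}\le0$,

$$sA=\int_x^y\big[(u-x)|f_{\theta\theta}(u,s)|+D(u,s)\big]\,du,\qquad sB=\int_x^y\big[(y-u)|f_{\theta\theta}(u,s)|-D(u,s)\big]\,du .$$

If $D\le0$, choose an optimal order in which all descents are strict. If $D\ge0$, choose one in which all ascents are strict. By Lemma 4, the range of each of these pairs contains points $x<u<y$ with

$$(y-x)|f_{\theta\theta}(u,s)|>|D(u,s)|$$

for some $s$ between the sizes of the two groups. Under a, this gives $y-x>1/C$. Under b, it gives $y-x>x/C$, and hence $\ln(y/x)>1/(C+1)$. The bounds now follow from O2. ∎

## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR $\mathbf P^1$

We first show that concavity cannot be relaxed. The argument is a local form of the usual reduction for convex load costs.

**Theorem 5.** *If $f$ is not concave in $\theta$, then $\mathbf P^1$ is strongly NP-hard, even when all capacities equal 3.*

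**Proof.** Choose rationals $\theta_0,s$ and $\rho,b>0$ such that $[\theta_0-\rho,\theta_0+\rho]\subseteq I$ and $f_{\theta\theta}(\cdot,s)\ge2b$ on this interval. Take an instance $a_1,\dots,a_{3L}$ of 3-Partition with $\sum a_i=LT$ and $T/4<a_i<T/2$. Use the attributes $\theta_0+\rho(3a_i-T)/T$, $L$ capacities equal to 3, and $\mu=s/3$.

A triple with item sum $T'$ has mean $\theta_0+\rho(T'-T)/T$. The group means $\theta_l$ average to $\theta_0$, so

$$U^1(\chi)\ge Lf(\theta_0,s)+b\sum_l(\theta_l-\theta_0)^2 .$$

The optimum equals $Lf(\theta_0,s)$ if a 3-partition exists. Otherwise it is larger by at least $b\rho^2/T^2$. ∎

With identical capacities, concave costs are polynomial (AF, Section 2), so Theorem 5 settles that case for all smooth costs. For arbitrary capacities we have our main result.

**Theorem 6.** *Let $f=w(s)\phi(\theta)+v(s)$ be a product cost with $\phi$ not affine. Under ETH the following are equivalent.*

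*a. $\phi$ is concave and $\kappa<\infty$.*

*b. For some $K$, every instance of $\mathbf P^1$ has an optimal $K$-monotone partition.*

*c. $\mathbf P^1$ can be solved in time $Z^{O(1)}$.*

*When they hold, $\mathbf P^1$ is polynomial: $O(N^{8\kappa+9})$ operations suffice. If also $\kappa\ge k_0$, it cannot be solved in time $O(Z^{c\kappa})$, where $c$ and $k_0$ are the constants of Theorem 2. If $w(s)=s^\alpha$, the equivalence also holds for the instances with $\mu=1$.*

**Proof.** Theorem 3 shows that a implies b, with $K=4\kappa+3$. Theorem 1 shows that b implies c, and gives the operation count. Since ETH implies $\mathrm P\ne\mathrm{NP}$, Theorems 5 and 2 show that c implies a. The bound on the exponent is Theorem 2, and the last assertion follows from Remark 1. ∎

For the rest of this section $\mu=1$. The next result does not assume product form.

**Definition 2.** Let $I$ be compact and fix a rational $\theta_0\in I$. The function $f$ has *degree* $\alpha\in\mathbb Q$ and *profile* $\phi\in C^2(I)$ if there is an $\eta>0$ such that

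$$F_M(\theta,\tau)=M^{-\alpha}\big[f(\theta,M\tau)-f(\theta_0,M\tau)\big]=\tau^\alpha\phi(\theta)+O(M^{-\eta})$$

in the norm of $C^2(I\times[1,2])$, as the real number $M$ tends to infinity.

For instance, every finite sum $\sum_i s^{\alpha_i}\phi_i(\theta)$ with rational exponents and $\phi_i\in C^2(I)$ has a degree and a profile.

**Theorem 7.** *Let $\mu=1$, let $I$ be compact, and let $f$ be concave in $\theta$, with degree $\alpha$ and profile $\phi$.*

*a. If $\alpha\ne1$, $f_\theta>0$ and $\phi'>0$, then $\mathbf P^1$ is polynomial.*

*b. If $\alpha=1$ and $\phi$ is not affine, then $\mathbf P^1$ is strongly NP-hard.*

**Proof.** a. Uniformly on $I$, as $s\to\infty$,

$$f_\theta=s^\alpha(\phi'+o(1)),\qquad D=s^\alpha\big((\alpha-1)\phi'+o(1)\big),\qquad f_{\theta\theta}=O(s^\alpha).$$

Suppose that $\alpha<1$. There are constants $m_0$ and $C$ such that $D<0$ and $|f_{\theta\theta}|\le C|D|$ for $s\ge m_0$. The derivative of the cost of a group with respect to its attribute sum is $f_\theta(\theta,m)/m$. This is positive and tends to zero as $m\to\infty$. So there is an $m_1\ge m_0$ such that

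$$f_\theta(\theta,b)/b<f_\theta(\theta',a)/a\quad\text{for all }\theta,\theta'\in I\text{ and all positive integers }a<m_0,\ b>m_1.\tag{5}$$

Take an optimal consecutive partition with the fewest inversions. We claim that no group with more than $m_1$ members precedes a group with fewer than $m_0$. If two such groups contained different attribute values, interchanging the lowest object of the first with the highest object of the second would reduce the cost, by (5). Otherwise, these groups and all groups between them have one common attribute value. Sorting them by cardinality would then remove an inversion at no cost. This proves the claim.

The partition therefore consists of a *head*, whose cardinalities are at most $m_1$, followed by a *tail*, whose cardinalities are at least $m_0$. All descents are strict, so the proof of Theorem 4a shows that the tail has at most $1+2C|I|$ runs.

Enumerate the $N^{O(1)}$ vectors that give the number of head groups of each cardinality $1,\dots,m_1$. A shortest path computation over these vectors, adding one group at a time from the left, finds the cheapest head for each of them. Assign each head group in turn to the smallest remaining capacity that can hold it. This loses no feasible completion: if the head group used a larger capacity, it could trade with the group using the smallest one. Apply the algorithm of Theorem 1 to the remaining objects and capacities, and keep the best partition found.

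If $\alpha>1$, then $D>0$ for large $s$, and $f_\theta/m\to\infty$, so that (5) holds with the inequality reversed. The same argument applies with left and right interchanged.

b. The profile is concave and not affine, so $\phi''\le-b<0$ on some interval with rational endpoints. Given an instance of Exact Packing, divide this interval by points $z_0,\dots,z_k$ into $k$ parts of equal length $g$. For the function $\tau\phi(\theta)$, both $A_j$ and $B_j$ are at least $bg^2/2$. For $F_M$ they are at least $\gamma=bg^2/4$, once $M$ exceeds a fixed polynomial in $k$. The number $\Gamma$ can be taken constant.

Lemma 3a therefore applies to $F_M$ with $M$ polynomial in $k$, $q$ and $S$. In instance (4), the objective for $f$ is $M^\alpha$ times the objective for $F_M$, plus a constant. Hence a polynomially bounded $Z$ suffices to decide the packing instance. ∎

On an unbounded attribute range a third class appears. Consider $f=\sigma m^\alpha\theta^\beta$ on $I=(0,\infty)$, with $\sigma=\pm1$. If $\beta\in\{0,1\}$, then Theorem 4a applies with arbitrarily small $C$, and $\mathbf P^1$ is polynomial. For the other values of $\beta$ define

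$$J(\beta)=\begin{cases}(\max\{\beta,0\},\ \infty)&\text{if }\beta<1,\\ (0,\beta)&\text{if }\beta>1.\end{cases}$$

**Theorem 8.** *Let $\mu=1$ and $f=\sigma m^\alpha\theta^\beta$ on $(0,\infty)$, with $\alpha,\beta$ rational and $\beta\notin\{0,1\}$. If $\sigma\beta(\beta-1)>0$, then $\mathbf P^1$ is strongly NP-hard. Otherwise $f$ is concave in $\theta$, and the following hold.*

*a. If $\alpha\notin J(\beta)$, then $\mathbf P^1$ is polynomial.*

*b. If $\alpha=1$, then $\mathbf P^1$ is strongly NP-hard.*

*c. If $\alpha\in J(\beta)$ and $\alpha\ne1$, an optimal partition can be found in $N^{O(1+\log(r_N/r_1))}$ operations, and $\mathbf P^1$ can be solved in time $Z^{O(\log Z)}$. Under ETH it cannot be solved in time $Z^{o(\log Z)}$, and it is not strongly NP-hard.*

**Proof.** The first assertion follows from Theorem 5 and Remark 1. Part b is Theorem 7b on the interval $[1,2]$.

In the concave case, (2) shows that a pair $(x,\rho x)$ with $\rho>1$ is a lock if and only if $\alpha$ lies strictly between

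$$g_1(\rho)=\frac{\beta(\rho-1)}{\rho^\beta-1}\qquad\text{and}\qquad g_2(\rho)=\frac{\beta(\rho^\beta-\rho^{\beta-1})}{\rho^\beta-1}.$$

If $\beta<1$, then $\max\{\beta,0\}<g_2<1<g_1$, and $(g_2,g_1)\to(\max\{\beta,0\},\infty)$ as $\rho\to\infty$. If $\beta>1$, then $0<g_1<1<g_2<\beta$, and $(g_1,g_2)\to(0,\beta)$. Thus there are no locks when $\alpha\notin J(\beta)$, and part a follows from Theorems 3 and 1.

For part c, note that $D=(\alpha-1)f_\theta$ has constant sign and that $\theta|f_{\theta\theta}|=|\beta-1||f_\theta|$. Theorem 4b applies with $C=|\beta-1|/|\alpha-1|$. Theorem 1 and the inequality $r_N/r_1\le Z^2$ give the upper bounds. Strong NP-hardness would then yield a quasi-polynomial algorithm for 3-SAT, contrary to ETH.

For the lower bound, fix an integer $\rho$ so large that every pair $(x,\rho x)$ is a lock. Apply Lemma 2 with $t=\lceil\sqrt\nu\rceil$, so that $k=2t$ and $q+S=2^{O(\sqrt\nu)}$. Apply Lemma 3a with $F=f$, $\mu=1/M$ and $z_j=\rho^j$. Here $A_j=\rho^{\beta(j-1)}A_1$ and $B_j=\rho^{\beta(j-1)}B_1$, so $1/\gamma$ and $\Gamma$ can be taken to be $2^{O(k)}$. Hence $Z=2^{O(\sqrt\nu)}$ suffices, and by Remark 1 this remains true with $\mu=1$. An algorithm with running time $Z^{o(\log Z)}$ would decide the formula in time $2^{o(\nu)}$, contradicting (3). ∎

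Table I summarizes the concave cases.

**Table I.** Complexity of $\mathbf P^1$ for Concave Power Costs

| Group cost | Polynomial | $Z^{\Theta(\log Z)}$ under ETH | Strongly NP-hard |
|---|---|---|---|
| $-m^\alpha\theta^\beta,\ \beta<0$ | $\alpha\le0$ | $\alpha>0,\ \alpha\ne1$ | $\alpha=1$ |
| $m^\alpha\theta^\beta,\ 0<\beta<1$ | $\alpha\le\beta$ | $\alpha>\beta,\ \alpha\ne1$ | $\alpha=1$ |
| $-m^\alpha\theta^\beta,\ \beta>1$ | $\alpha\le0$ or $\alpha\ge\beta$ | $0<\alpha<\beta,\ \alpha\ne1$ | $\alpha=1$ |

## 6. NECESSARY AND SUFFICIENT CONDITIONS FOR $\mathbf P^2$

For $\mathbf P^2$ with $\mu$ part of the instance, the sufficient condition of AF is the exact boundary among nondecreasing smooth costs, unless $\mathrm P=\mathrm{NP}$.

**Theorem 9.** *Let $f$ be nondecreasing in $\theta$.*

*a. If $f_{\theta s}\le0$ everywhere, then $\mathbf P^2$ is polynomial. Otherwise it is strongly NP-hard.*

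*b. If $I$ is compact and $f$ has degree $\alpha>0$ and a nonconstant profile, then $\mathbf P^2$ is strongly NP-hard even for $\mu=1$.*

**Proof.** a. The polynomial case is due to AF and follows from Lemma 1b.

Suppose that $f_{\theta s}>0$ at some point. Then $f_\theta>0$ at that point, since otherwise $f_\theta$ would be negative at a slightly smaller size. By continuity there are rationals $x<y$, $s$ and $b>0$ with $f_\theta\ge b$ and $sf_{\theta s}\ge b$ on $[x,y]\times\{s\}$.

Given an instance of Exact Packing, put $z_j=x+j(y-x)/k$, $F(\theta,\tau)=f(\theta,s\tau)$ and $\mu=s/M$. Lemma 3b applies with $\gamma=b(y-x)/k$ and a constant $\Gamma$. Thus $M$ and $Z$ can be taken polynomial in $k$, $q$ and $S$.

b. The profile is nondecreasing and nonconstant, so $\phi'\ge b>0$ on some interval with rational endpoints. Divide it into $k$ parts of length $g$. For $F_M$, both differences in Lemma 3b are at least $\min\{1,\alpha\}\,bg-O(M^{-\eta})$. We conclude as in Theorem 7b. ∎

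## 7. APPLICATIONS

**Example 2.** We return to the cost $m^{3/4}\sqrt\theta$ of Example 1. Here $g_2(\rho)=(1+\rho^{-1/2})/2$, so $(x,y)$ is a lock exactly when $y>4x$. On $I=[1,R]$, the lock index is the largest $k$ with $4^k<R$. By Theorem 6 and Remark 1, the problem is polynomial for each fixed $R$, and under ETH the best exponent is $\Theta(\log R)$ as $R\to\infty$.

**Example 3 (Joint Replenishment).** In the grouping model of Chakravarty, Orlin and Rothblum, as formulated in Example 12 of AF, the attributes are holding cost rates and

$$f(\theta,m)=2\sqrt{m\,G(m)\,\theta},$$

where $G(m)$ is the setup cost of a group of $m$ items. Suppose that the groups have individual capacities and that $G(m)=G_0+G_1m^p$, with rational $G_0\ge0$, $G_1>0$ and $0<p\le1$. On every compact interval of positive holding costs, $f$ has degree $(1+p)/2$ and a strictly concave profile with positive derivative.

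By Theorem 7, the problem is polynomial on each such interval when $p<1$. For the usual affine setup cost, $p=1$, it is strongly NP-hard even when all holding costs lie in $[1,2]$. When $G_0=0$, $p<1$ and the holding costs are unrestricted, it belongs to the intermediate class of Theorem 8c.

**Example 4 (Inventory Routing).** Example 14 of AF gives two lower bounds, $V^1$ and $V^2$, for a one-warehouse multiple-retailer system. They are the optimal values of $\mathbf P^1$ and $\mathbf P^2$ for a common cost function, and $\mu$ is the base demand rate. AF compute $V^1$ efficiently and note that no efficient method is known for $V^2$ with nonidentical regional capacities.

Let $h^+>0$ be the holding cost rate and $c_0$ the fixed cost per route. For a small enough $s_0$, neither the frequency constraint nor the vehicle capacity is binding on $[1,2]\times[s_0,2s_0]$, and there the cost function equals

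$$f(\theta,s)=\sqrt{2h^+s\,(\theta+c_0)}.$$

Its mixed derivative is positive, and the reduction of Theorem 9a uses only this rectangle. Computing $V^2$ with nonidentical capacities is therefore strongly NP-hard.

**Example 5 (Clustering).** Minimizing the within-group sum of squares on the line is equivalent to $\mathbf P^1$ with $f=-m\theta^2$. Theorem 8b recovers the Euclidean case of the hardness result of Bertoni et al. Theorem 7b gives the same conclusion for $f=-m\psi(\theta)$ with any smooth, convex, nonaffine $\psi$. This covers clustering with prescribed cluster sizes under the Bregman divergence of any such $\psi$.

## 8. RELATED PARTITIONING PROBLEMS

Our classification of $\mathbf P^1$ does not cover every cost function. For concave costs that are not of product form, Theorem 2 gives a necessary condition for tractability, and Theorems 4 and 7a give sufficient ones. We do not claim that these conditions meet. The proof of Theorem 3 uses product form to turn locks found at different sizes into a chain at a single size. Theorem 6 also omits affine $\phi$, a case that Theorem 4 covers when $w(s)/s$ is monotone.

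The lower bounds use capacities in an essential way. They do not determine which nonconcave costs remain tractable when the groups are uncapacitated.

Finally, Theorem 8c measures time in terms of $Z$. If the attributes are written in binary, $r_N/r_1$ may be exponential in the length of the input. We do not know whether exact optimization is then NP-hard in the ordinary sense.
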